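# A ONE-RECURSION PROOF OF THE REGRET GUARANTEE FOR ADAPTIVE MINIMAX POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated reinforcement learning, *adaptive minimax policy optimization* (AMPO) trains a shared policy while shifting weight toward environments with low returns. Its main theorem gives $\mathcal O(M^{-1/3})$ stationarity over $M$ rounds and, with high probability, $\mathcal O(M^{2/3})$ dual regret. The original proof bounds the regret for the estimated returns and then transfers the bound to the true returns by martingale concentration. We remove this transfer: a single recursion for an exponential potential bounds the true regret directly. Together with the usual ascent estimate, this proves the whole theorem in about a page, under the same assumptions and with no larger constants. The only tail bound used is Markov's inequality. A variant of the argument gives high-probability guarantees for both variables when the estimators have only bounded second moments.

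## 1 INTRODUCTION

Federated reinforcement learning (FRL) trains one policy from experience collected in several environments. When their dynamics differ, a good average return can conceal a poor return in one of them. AMPO (Anonymous, 2026) addresses this with a primal–dual scheme: the policy ascends a weighted return, while the weights descend it. Theorem 1 of that paper bounds the average squared gradient norm of the weighted return and the regret of the weights.

Most of the original proof concerns the regret. The difficulty is that the weights are updated with *estimated* returns but are judged on *true* returns. The proof therefore establishes a surrogate regret bound, isolates the estimation errors as martingale differences, applies the Azuma–Hoeffding inequality for each environment, and combines the resulting estimates.

We observe that these stages can be carried out by one calculation. Optimization error and sampling error are both second-order effects of a dual step on the exponential of a squared distance. Tracking that exponential controls the two together.

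This paper makes two contributions:

- We give a short, self-contained proof of the full AMPO theorem. The regret bound follows from one recursion, without a surrogate regret, a noise decomposition, or a concentration theorem. The primal half is the standard argument, for which we claim no novelty.
- We show that the method still gives logarithmic dependence on the confidence level when the return estimates are unbounded, where Azuma–Hoeffding does not apply.

## 2 RELATED WORK

Minimax reweighting of finitely many objectives appears in agnostic federated learning (Mohri et al., 2019) and in robust learning over multiple domains (Qian et al., 2019). The latter is the closest precursor of the AMPO theorem. Its Theorem 1 already has the step-size exponents $1/3$ and $2/3$ and the same rates, but it concerns multiplicative weight updates, assumes bounded stochastic gradients, and bounds regret in expectation. The only proof of the full AMPO statement known to us is that of Anonymous (2026). Like that proof, ours uses the smoothness estimate of Ghadimi & Lan (2013) and the projection estimate of Zinkevich (2003).

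High-probability analyses commonly separate a pathwise optimization bound from a noise martingale (Nemirovski et al., 2009; Zhang et al., 2026). The work closest to ours in method is Liu et al. (2023), who instead bound an exponential moment of the optimization inequality itself. They use recursively chosen weights to handle unbounded domains. We adopt their viewpoint; on the simplex, one constant weight suffices and the estimates need not be centered.

The remaining ingredients are classical. Exponential drift arguments appear in Hajek (1982) and are applied to projected stochastic gradients by Law et al. (2022). Summing exponentiated regrets is standard in prediction with expert advice (Cesa-Bianchi & Lugosi, 2006). Bounding an exponential by a quadratic and then exponentiating again is the device behind Freedman-type inequalities; see Beygelzimer et al. (2011, proof of Theorem 1). Our contribution is to combine these ideas into a direct proof for AMPO.

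## 3 AMPO: ADAPTIVE MINIMAX POLICY OPTIMIZATION

### 3.1 PROBLEM SETUP

There are $K$ environments and a shared policy $\pi_\theta$ with $\theta\in\mathbb R^d$. Let $J(\theta)=(J_1(\pi_\theta),\dots,J_K(\pi_\theta))$ be the vector of expected returns. Let $\Delta_K$ be the probability simplex, with vertices $e_1,\dots,e_K$. The weighted objective is

$$F(\theta,\lambda):=\langle J(\theta),\lambda\rangle,\qquad \lambda\in\Delta_K .$$

All norms are Euclidean.

### 3.2 PRIMAL AND DUAL UPDATES

The algorithm starts from $\theta_0\in\mathbb R^d$ and $\lambda_0\in\Delta_K$. In round $m$, the server obtains a weighted gradient estimate $g_m$ and a vector $\hat J_m$ of return estimates. It sets

$$\theta_{m+1}=\theta_m+\eta_\pi g_m,\qquad \lambda_{m+1}=\Pi_{\Delta_K}\big(\lambda_m-\eta_\lambda\hat J_m\big), \tag{1}$$

where $\Pi_{\Delta_K}$ is Euclidean projection. We abbreviate $F_m:=F(\theta_m,\lambda_m)$ and $\nabla F_m:=\nabla_\theta F(\theta_m,\lambda_m)$. The dual regret is

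$$\mathrm{Reg}_M:=\sum_{m=0}^{M-1}F_m-\min_{\lambda\in\Delta_K}\sum_{m=0}^{M-1}F(\theta_m,\lambda).$$

## 4 THEORETICAL ANALYSIS OF AMPO

Section 4.1 states the theorem with explicit constants, and Section 4.2 treats unbounded estimates. The appendices contain the complete proofs.

### 4.1 CONVERGENCE AND REGRET ANALYSIS

Write $\mathbb E_m$ for expectation conditional on the history before round $m$, which determines the iterates up to $(\theta_m,\lambda_m)$. The following assumptions are those of Anonymous (2026), with $B$ denoting their $J_{\max}$.

**Assumption 1 (Smoothness).** *For every $k$, the map $\theta\mapsto J_k(\pi_\theta)$ has an $L$-Lipschitz gradient.*

**Assumption 2 (Gradient Estimates).** *In every round, $\mathbb E_m g_m=\nabla F_m$ and $\mathbb E_m\|g_m-\nabla F_m\|^2\le\sigma^2$.*

**Assumption 3 (Return Estimates).** *In every round, $\mathbb E_m\hat J_m=J(\theta_m)$. For some $B>0$, we have $J(\theta)\in[-B,B]^K$ for all $\theta$, and $\hat J_m\in[-B,B]^K$ almost surely for all $m$.*

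**Theorem 1 (Primal Convergence and Dual No-Regret; Anonymous, 2026).** *Under Assumptions 1–3, let $0<\eta_\pi\le1/L$ and $\eta_\lambda>0$, and put*

$$\varepsilon:=L\sigma^2\eta_\pi+2KB^2\eta_\lambda/\eta_\pi .$$

*(i) Primal convergence:*

$$\frac1M\sum_{m=0}^{M-1}\mathbb E\|\nabla F_m\|^2\le\frac{4B}{M\eta_\pi}+\varepsilon. \tag{2}$$

*(ii) Dual no-regret: each $\delta\in(0,1)$ admits an event of probability at least $1-\delta$ on which*

$$\mathrm{Reg}_M\le\frac1{\eta_\lambda}+\frac{KB^2\eta_\lambda M}{2}+4B\sqrt{M\log(K/\delta)}. \tag{3}$$

*In particular, take $\eta_\pi=c_\pi M^{-1/3}\le 1/L$ and $\eta_\lambda=c_\lambda M^{-2/3}$ with constants $c_\pi,c_\lambda>0$. Then the bound in (2) is $\mathcal O(M^{-1/3})$. The bound in (3) is $\mathcal O\big(M^{2/3}+B\sqrt{M\log(K/\delta)}\big)$, which is $\mathcal O(M^{2/3})$ for fixed $\delta$.*

Bound (2) is equation 19 of the original paper. Bound (3) matches the final estimate of its Appendix B.2, except that the last coefficient is $4$ instead of $4\sqrt2$.

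**Why one recursion suffices.** Consider $w(\lambda)=\exp\big(s\|\lambda-e_k\|^2/(2\eta_\lambda)\big)$ with $s>0$. Projection onto the simplex cannot increase $w$. Along the step $-\eta_\lambda\hat J_m$, the first two Taylor terms of the relative change in $w$ are

$$-s\langle\hat J_m,\lambda_m-e_k\rangle\qquad\text{and}\qquad \tfrac12s\eta_\lambda\|\hat J_m\|^2+\tfrac12s^2\langle\hat J_m,\lambda_m-e_k\rangle^2 .$$

The first is linear in the estimate, so its conditional mean is $-s$ times the *true* one-round regret against $e_k$. The second contains both the usual gradient-descent error and the cost of sampling. Appendix A.2 turns this observation into an inequality.

**Scope of the simplification.** Counting the proof of Azuma–Hoeffding, the original regret analysis runs two recursions on two different processes and then joins them. Ours runs one. The exponential-moment principle is common to both, and our sum over $k$ does the work of the union bound. The saving is therefore smaller for a reader who takes Azuma–Hoeffding as given.

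### 4.2 GUARANTEES UNDER SECOND MOMENTS

With only second moments, the accumulated estimation error need not have any exponential moment. Our argument never forms that sum. It works with functions of the iterates, and these remain bounded however large an estimate is.

**Proposition 1 (Unbounded Estimates).** *In Theorem 1, replace the almost-sure bound on $\hat J_m$ by $\mathbb E_m\|\hat J_m\|^2\le KB^2$, and keep the other hypotheses. Then (2) remains valid. For $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:*

$$\frac1M\sum_{m=0}^{M-1}\|\nabla F_m\|^2\le\frac{8B\log(2/\delta)}{M\eta_\pi}+2\varepsilon, \tag{4}$$

$$\mathrm{Reg}_M\le\frac{1+\log(K/\delta)}{\eta_\lambda}+\frac52KB^2\eta_\lambda M. \tag{5}$$

For fixed $\delta$, the prescribed step sizes again give the rates $M^{-1/3}$ and $M^{2/3}$, now both with high probability. Bound (4) relies on the boundedness of the true returns: for an unbounded quadratic objective, plain stochastic gradient descent can incur a polynomial cost in $1/\delta$ (Wu, 2026, Proposition 10.1). Proposition 1 is not used in the proof of Theorem 1.

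## 5 CONCLUSION

We proved the AMPO theorem with one recursion for each variable. The policy is handled by the usual ascent estimate. The weights are handled by an exponential potential that accounts for optimization and sampling errors together, and a variant covers estimators with only second moments. As in the original theorem, the guarantees concern the reweighted objective and do not assert global optimality for the worst-case return.

## AI USE STATEMENT

An AI system produced the text and proofs of this paper. The proofs have not been checked in a proof assistant.

## A PROOF OF THEOREM 1

Projection onto a closed convex set does not increase the distance to any point of that set. Hence

$$\|\lambda_{m+1}-u\|\le\|\lambda_m-u-\eta_\lambda\hat J_m\|\qquad\text{for all }u\in\Delta_K. \tag{6}$$

Part (i) uses $u=\lambda_m$, and part (ii) uses $u=e_k$. By Assumption 3, both $J(\theta)$ and $\hat J_m$ have norm at most $\sqrt K B$.

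### A.1 PRIMAL CONVERGENCE

By (6) and Cauchy–Schwarz, $\langle J(\theta_{m+1}),\lambda_{m+1}-\lambda_m\rangle\ge-KB^2\eta_\lambda$. Adding the quadratic lower bound for the $L$-smooth function $F(\cdot,\lambda_m)$ gives

$$F_{m+1}-F_m\ge\eta_\pi\langle\nabla F_m,g_m\rangle-\tfrac12L\eta_\pi^2\|g_m\|^2-KB^2\eta_\lambda .$$

Since $\mathbb E_mg_m=\nabla F_m$, $\mathbb E_m\|g_m\|^2\le\|\nabla F_m\|^2+\sigma^2$, and $L\eta_\pi\le1$,

$$\mathbb E_mF_{m+1}-F_m\ge\tfrac12\eta_\pi\big(\|\nabla F_m\|^2-\varepsilon\big). \tag{7}$$

Take expectations and sum over $m<M$. The left side becomes $\mathbb E[F_M-F_0]\le2B$, which gives (2).

### A.2 DUAL NO-REGRET WITH HIGH PROBABILITY

Let $r_{m,k}:=\langle J(\theta_m),\lambda_m-e_k\rangle$ and $\ell:=\log(K/\delta)>0$. A linear function on the simplex is minimized at a vertex, so

$$\mathrm{Reg}_M=\max_k\sum_{m<M}r_{m,k}\le2BM .$$

This gives (3) when $\ell>M$. Otherwise, set $s:=\sqrt{\ell/M}/(2B)$ and $c:=KB^2\eta_\lambda/2$, and define

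$$\Phi_{m,k}:=\exp\Big(s\sum_{j<m}r_{j,k}+\frac{s}{2\eta_\lambda}\|\lambda_m-e_k\|^2\Big).$$

The variable $x:=s\langle\hat J_m,e_k-\lambda_m\rangle$ satisfies $\mathbb E_mx=-sr_{m,k}$ and $x^2\le(2Bs)^2=\ell/M\le1$. Therefore

$$\begin{aligned}
\mathbb E_m\Phi_{m+1,k}
&\le\Phi_{m,k}\,e^{sr_{m,k}+sc}\;\mathbb E_me^{x}
&&\text{by squaring (6) with }u=e_k,\\
&\le\Phi_{m,k}\,e^{sr_{m,k}+sc}\,(1-sr_{m,k}+\ell/M)
&&\text{since }e^x\le1+x+x^2\text{ for }|x|\le1,\\
&\le\Phi_{m,k}\,e^{sc+\ell/M}
&&\text{since }1+y\le e^y\text{ for all }y.
\end{aligned}$$

As $\|\lambda_0-e_k\|^2\le2$, we have $\Phi_{0,k}\le e^{s/\eta_\lambda}$. Iterating the recursion and using $K=\delta e^\ell$ yields

$$\mathbb E\,e^{s\,\mathrm{Reg}_M}\le\sum_{k=1}^K\mathbb E\,\Phi_{M,k}\le Ke^{s/\eta_\lambda+scM+\ell}=\delta\,e^{s(1/\eta_\lambda+cM+2\ell/s)} .$$

Since $2\ell/s=4B\sqrt{M\ell}$, Markov's inequality gives (3). ∎

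## B PROOF OF PROPOSITION 1

We use a standard renormalization, in the manner of Robbins & Siegmund (1971). Suppose that $W_m\in[1,H]$ and $a_m\in\mathbb R$ are determined by the history before round $m$, and that $\mathbb E_mW_{m+1}\le(1-a_m)W_m$. Since $1-a_m\le e^{-a_m}$, the expectation of $W_m\exp(\sum_{j<m}a_j)$ is nonincreasing in $m$. Thus $\mathbb E\exp(\sum_{m<M}a_m)\le H$, and Markov's inequality gives

$$\mathbb P\Big(\sum_{m<M}a_m>\log(H/\delta)\Big)\le\delta. \tag{8}$$

**Primal bound.** By (6), the dual step lowers $F$ by at most $\sqrt KB\eta_\lambda\|\hat J_m\|$. The conditional mean of this quantity is at most $KB^2\eta_\lambda$, so (7) and (2) still hold.

Put $W_m:=(3B-F_m)/(2B)\in[1,2]$. By (7) and $W_m/2\le1\le W_m$,

$$\mathbb E_mW_{m+1}\le W_m-\frac{\eta_\pi}{4B}\big(\|\nabla F_m\|^2-\varepsilon\big)\le W_m\Big(1-\frac{\eta_\pi}{8B}\big(\|\nabla F_m\|^2-2\varepsilon\big)\Big).$$

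Now (8) with $H=2$ gives (4).

**Dual bound.** Fix $k$. Put $d_m:=\|\lambda_m-e_k\|\le\sqrt2$ and $W_m:=e^{d_m^2/2}\in[1,e]$. The increment $y:=(d_{m+1}^2-d_m^2)/2$ lies in $[-1,1]$. Applying (6) with $u=e_k$ and with $u=\lambda_m$ gives, respectively,

$$\mathbb E_my\le-\eta_\lambda r_{m,k}+\tfrac12KB^2\eta_\lambda^2,\qquad |y|\le\sqrt2\,\|\lambda_{m+1}-\lambda_m\|\le\sqrt2\,\eta_\lambda\|\hat J_m\| .$$

Consequently,

$$\mathbb E_mW_{m+1}\le W_m\,\mathbb E_m[1+y+y^2]\le W_m\big(1-\eta_\lambda r_{m,k}+\tfrac52KB^2\eta_\lambda^2\big).$$

Apply (8) with $H=e$ and with $\delta/K$ in place of $\delta$. A union bound over $k$ gives (5). ∎
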